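\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}_{\rho}}
\newcommand{\ul}{\underline{u}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks

\begin{document}
\title{Sharp Discount Thresholds for the Value-Gradient Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In discounted deterministic control, the gradient of the value function solves
a closed first order system. Bensoussan, Li, Nguyen, Tran, Yam and Zhou proved
that this system has a Lipschitz solution when the discount is large. We
determine how large it has to be. In the first part, we prove existence and
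uniqueness down to an explicit threshold, which is included. There is one
threshold for general costs and another, the root of a cubic, for nonnegative
costs. In the second part, we show by smooth examples that neither can be
lowered in dimension two or more. In the third part, we prove that a relaxed
value-gradient algorithm converges geometrically for every discount above the
threshold, with constants independent of the dimension.
\end{abstract}

\maketitle

\section{Introduction}

An optimal feedback is a function of the gradient of the value function.
Learning methods for control therefore have good reason to approximate this
gradient directly. Bensoussan, Li, Nguyen, Tran, Yam and Zhou \cite{BLNTYZ}
proposed to do so by a sequence of linear transport equations, whose components
can be solved in parallel. Their main theorem \cite[Section 7]{BLNTYZ} gives a
Lipschitz solution of the equation for the gradient, unique within prescribed
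bounds, to which the iteration converges. It requires the discount rate $\alpha$
to satisfy
\begin{equation}\label{old}
\alpha-2\gamma>2\sqrt{\kappa M},\qquad
(\alpha-2\gamma)^2>4\kappa M+4\kappa b\varpi .
\end{equation}
Here $\gamma$ and $b$ bound the first and second derivatives of the drift, $M$
bounds the Hessian of the state cost, $\kappa$ measures the strength of the
control, and $\varpi$ is the smaller root of
$\kappa\varpi^2-(\alpha-2\gamma)\varpi+M=0$.

Bensoussan, Han, Yam and Zhou \cite{BHYZ} developed the method further. They
treat strictly convex running costs, not necessarily quadratic in the control,
and obtain linear convergence in a weighted $L^2$ space, again for a
sufficiently large discount. Without smoothness of the value function, policy
iteration has been analyzed after a monotone discretization \cite{TTZ,CK}. On
the theoretical side, the closest result is due to Agrachev \cite{Ag}, see also
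\cite{AC}: a mechanical system on a compact manifold has a smooth optimal
synthesis when its curvature is less than $\alpha^2/4$, and this constant is
sharp. There the system has no drift and is controlled in all directions. For
nonlinear drifts and a finite horizon, Bensoussan, Wong, Yam and Yuan
\cite{BWYY} combine convexity, decay of the second derivatives of the drift and
a cone condition on the adjoint state. Related Lipschitz estimates follow from
monotonicity in finite state mean field games \cite{Be}. To our knowledge, the
exact range of discounts for the problem of \cite{BLNTYZ} has not been found.

We find this range. Let $\mu\le\gamma$ be a one-sided Lipschitz constant of the
drift, possibly negative, and let $\delta=\alpha-2\mu$. For general costs, the
exact condition is $\delta^2\ge4\kappa M+2\kappa b\varpi$, where $\delta>0$ and
$\varpi$ is now computed with $\mu$. The change is greater for nonnegative
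costs, the usual ones in control, because the first condition in \eqref{old}
disappears. If the Hessian of such a cost lies between $-mI$ and $MI$, the exact
condition is
\[
\delta>0,\qquad \delta^3-4\kappa m\delta-2\kappa bM\ge0 .
\]
For convex costs it reads
\begin{equation}\label{convex}
\alpha\ \ge\ 2\mu+(2\kappa bM)^{1/3}.
\end{equation}
``Exact'' refers to the class of all data with the given constants, in any
dimension $n\ge2$. An individual problem can be regular below the threshold, and
we do not claim optimality for $n=1$.

Several tools are borrowed. The contraction argument for general costs refines
that of \cite{BLNTYZ}. The use of an indefinite quadratic form along a
Hamiltonian flow goes back to Lewowicz and Wojtkowski, see \cite{Wo,Ag}. We also
use implicit steps as in \cite{CL}, a concavity argument in the manner of
\cite{HJ}, and an error functional modelled on the Fitzpatrick function
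\cite{Fi}. All the estimates we need are proved below.

Section 2 sets the problem and collects these estimates. Existence and
uniqueness are proved in Section 3, and the counterexamples are built in
Section 4. Section 5 turns to the algorithm. The original iteration can diverge
in the new range, and we show that one relaxation parameter restores convergence
while keeping the equations linear and decoupled.

\section{The value-gradient equation}

\subsection{Setting of the problem}

Let $\alpha>0$. The state $y\in\R^n$ and the cost of a control
$a(\cdot)$ with values in $\R^d$ are given by
\[
\dot y=A(y)+Ba,\quad y(0)=x,\qquad
J_x(a)=\int_0^\infty e^{-\alpha t}f(y,a)\,dt,\quad
f(x,a)=F(x)+\tfrac12a^*Na ,
\]
with $N$ symmetric and invertible. Put $R=BN^{-1}B^*$ and
$H(x,p)=F(x)+p\cdot A(x)-\frac12p\cdot Rp$. The Bellman equation and the
value-gradient equation are
\begin{gather}
\alpha u=H(x,Du),\label{hjb}\\
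\alpha\lambda-DA^*\lambda-D\lambda\,(A-R\lambda)=DF.\label{eq}
\end{gather}
A \emph{solution} of \eqref{eq} is a locally Lipschitz map
$\lambda:\R^n\to\R^n$ satisfying it almost everywhere. It is not assumed to be
a gradient. Bounds on derivatives of Lipschitz maps are meant almost everywhere.

Fix $\gamma,b,\kappa,M>0$ and $\mu\in(-\gamma,\gamma]$. Throughout, $A$ and $F$
are $C^1$, $DF$ is Lipschitz, and
\begin{gather}
A(0)=0,\quad F(0)=0,\quad DF(0)=0,\quad\|R\|\le\kappa,\quad
\|DA\|\le\gamma,\quad \xi\cdot DA(x)\xi\le\mu|\xi|^2,\label{A1}\\
\|DA(x_1)-DA(x_2)\|\le\frac{b|x_1-x_2|}{1+|x_1|+|x_2|}.\label{A2}
\end{gather}
One may always take $\mu=\gamma$. We consider two cases.
\begin{itemize}
\item[(G)] \emph{General costs:} $\|D^2F\|\le M$. We then put $m=M$.
\item[(P)] \emph{Nonnegative costs:} $N>0$, $F\ge0$ and $-mI\le D^2F\le MI$,
with a given $m>-M$.
\end{itemize}

\begin{rem}
Case (G) with $\mu=\gamma$ is the setting of \cite{BLNTYZ}. The assumptions
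printed there are $|A(x)|\le\gamma|x|$ and $|DF(x)|\le M|x|$, but the proof uses
$\|DA\|\le\gamma$ and $\|D^2F\|\le M$. The second condition in \eqref{old} says
that equation (7.9) of \cite{BLNTYZ} has two real roots. It is (7.10) of that
paper, with the factor $\sqrt{\kappa/M}$ read as $\sqrt{\kappa M}$.
\end{rem}

\subsection{The thresholds}

Let $\delta=\alpha-2\mu$. We first require
\begin{equation}\label{basic}
\delta>2\sqrt{\kappa M}\ \text{ in case (G)},\qquad \delta>0\ \text{ in case (P)}.
\end{equation}
In case (G), let $\varpi<\varpi_+$ be the roots of
$\kappa\varpi^2-\delta\varpi+M=0$. In case (P), let $\varpi=M/\delta$. The main
condition is
\begin{equation}\label{cond}
\delta^2\ge4\kappa m+2\kappa b\varpi .
\end{equation}
It fails near the lower end of the range \eqref{basic}, and $\varpi$ decreases
with $\delta$. Hence \eqref{basic} and \eqref{cond} together amount to
$\delta\ge\delta_*$, for a number $\delta_*>0$ independent of $\gamma$ and
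$\mu$. In case (P), $\delta_*$ is the positive root of
$\delta^3-4\kappa m\delta-2\kappa bM$.

Set $\nu_1=\delta/(2\kappa)$. For $\delta\ge\delta_*$, let $\nu\in[0,\nu_1]$ be
the smallest nonnegative number such that
\begin{equation}\label{nu}
\kappa\nu^2-\delta\nu+m+\tfrac12b\varpi\le0 .
\end{equation}
In case (G), \eqref{nu} is an equality and $\varpi<\nu$, so that
$\kappa(\varpi+\nu)<\delta$. Finally, put
\[
\bar\nu=\nu\ \text{ in case (G)},\qquad
\bar\nu=\big(M+\tfrac12b\varpi\big)/\delta\ \text{ in case (P)}.
\]

\subsection{Preliminaries}

We write $\|\lambda\|_*=\operatorname{ess\,sup}_{x}|\lambda(x)|/|x|$.

Let $G$ and $\Gamma$ be locally Lipschitz, with $G$ of linear growth, and
suppose that $\beta\Gamma-D\Gamma\,G=\Phi$ a.e. The flow of $\dot y=G(y)$,
$y(0)=x$, is locally bi-Lipschitz and so preserves null sets. By Fubini's
theorem and the chain rule, for a.e.\ $x$ and all $T$,
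\begin{equation}\label{duh}
\Gamma(x)=\int_0^Te^{-\beta s}\Phi(y(s))\,ds+e^{-\beta T}\Gamma(y(T)).
\end{equation}
If $\Phi$ is continuous, this holds for every $x$, and conversely \eqref{duh}
gives back the equation on differentiating at $T=0$. If
$x\cdot G(x)\le\beta_0|x|^2$ with $\beta_0<\beta$, and $\|\Gamma\|_*<\infty$,
then letting $T\to\infty$ yields
\begin{equation}\label{mp}
\|\Gamma\|_*\le\|\Phi\|_*/(\beta-\beta_0).
\end{equation}
By \eqref{duh}, the graph of a solution $\lambda$ of \eqref{eq} with linear
growth is invariant, in both directions of time, under the system
\begin{equation}\label{char}
(\dot y,\dot p)=X(y,p):=\big(A(y)-Rp,\ \alpha p-DA^*(y)p-DF(y)\big).
\end{equation}
We call the trajectories in this graph the \emph{characteristics} of $\lambda$.

For $\rho\ge0$, define
\begin{equation}\label{T}
\T\lambda(x)=\int_0^\infty e^{-(\alpha+\rho)s}
\big(DF+DA^*\lambda+\rho\lambda\big)(y(s))\,ds,\qquad
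\dot y=A(y)-R\lambda(y),\quad y(0)=x .
\end{equation}
The map of \cite{BLNTYZ} is $\mathcal T_0$. By \eqref{A1},
\[
\|\rho I+DA\|\le\rho+\gamma_\rho,\qquad
\gamma_\rho:=\sqrt{\rho^2+2\mu\rho+\gamma^2}-\rho .
\]
We have $\gamma_0=\gamma$, $\gamma_\rho\ge\mu$, and $\gamma_\rho\to\mu$ as
$\rho\to\infty$.

\begin{lem}\label{lemT}
Let $M_1=\max(M,m)$, $w\le L$ and $\alpha+\rho-\mu>\kappa L$. If
$\|\lambda_i\|_*\le w$ and $\|D\lambda_i\|\le L$ for $i=1,2$, then
$\Gamma_i=\T\lambda_i$ is Lipschitz and
\begin{gather}
\|\Gamma_i\|_*\le\frac{M_1+(\rho+\gamma_\rho)w}{\alpha+\rho-\mu-\kappa w},\qquad
\|D\Gamma_i\|\le\frac{M_1+\frac12bw+(\rho+\gamma_\rho)L}{\alpha+\rho-\mu-\kappa L},
\label{T1}\\
\|\Gamma_1-\Gamma_2\|_*\le
\frac{\rho+\gamma_\rho+\kappa\|D\Gamma_2\|_\infty}{\alpha+\rho-\mu-\kappa w}\,
\|\lambda_1-\lambda_2\|_* .\label{T2}
\end{gather}
\end{lem}

\begin{proof}
The trajectories in \eqref{T} satisfy $|y(s)|\le e^{(\mu+\kappa w)s}|x|$, which
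gives the first bound. If $|p_i|\le w|y_i|$, then
\begin{multline*}
(\rho I+DA^*(y_1))p_1-(\rho I+DA^*(y_2))p_2\\
=\Big(\rho I+\frac{DA^*(y_1)+DA^*(y_2)}2\Big)(p_1-p_2)
+\big(DA^*(y_1)-DA^*(y_2)\big)\frac{p_1+p_2}2 .
\end{multline*}
By \eqref{A2}, this has norm at most
$(\rho+\gamma_\rho)|p_1-p_2|+\frac12bw|y_1-y_2|$. Two trajectories of the same
field separate at most like $e^{(\mu+\kappa L)s}$, and the second bound follows.
Each $\Gamma_i$ solves
$(\alpha+\rho)\Gamma_i-D\Gamma_i(A-R\lambda_i)=DF+(\rho I+DA^*)\lambda_i$, so
\begin{equation}\label{diff}
(\alpha+\rho)(\Gamma_1-\Gamma_2)-D(\Gamma_1-\Gamma_2)(A-R\lambda_1)
=(\rho I+DA^*-D\Gamma_2R)(\lambda_1-\lambda_2).
\end{equation}
Now \eqref{T2} follows from \eqref{mp}.
\end{proof}

The next lemma will show that solutions are gradients.

\begin{lem}\label{lemI}
Let $\lambda$ be a solution of \eqref{eq} with $\|\lambda\|_*<\infty$. Let
$(y,p)(t,\theta)$ be its characteristics issued from a smooth closed curve
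$y(0,\theta)$, $\theta\in\R/\mathbb Z$. Then
$\mathcal I(t)=\int_0^1p\cdot\partial_\theta y\,d\theta$ satisfies
$\mathcal I(t)=e^{\alpha t}\mathcal I(0)$. If $\mathcal I(0)=0$ for all such
curves, then $\lambda=Du$, where $u(0)=0$ and $u$ solves \eqref{hjb}.
\end{lem}

\begin{proof}
The functions $y,p,\dot y,\dot p$ are locally Lipschitz in $(t,\theta)$. An
integration by parts gives
\[
\mathcal I(t')-\mathcal I(t)=\int_0^1\big[(p(t')-p(t))\cdot\partial_\theta y(t')
-(y(t')-y(t))\cdot\partial_\theta p(t)\big]d\theta .
\]
As $t'\to t$, the difference quotients converge uniformly and
$\partial_\theta y(t')$ converges weakly. Therefore
$\dot{\mathcal I}=\int_0^1(\dot p\cdot\partial_\theta y-\dot y\cdot\partial_\theta p)\,d\theta
=\alpha\mathcal I-\int_0^1\partial_\theta[H(y,p)]\,d\theta=\alpha\mathcal I$.
If all circulations vanish, then $\lambda=Du$ with $u(0)=0$. As $D\lambda$ is
symmetric a.e., \eqref{eq} says that $\alpha u-H(x,Du)$ is constant, and this
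function vanishes at $0$.
\end{proof}

Suppose now that $N>0$ and that \eqref{basic} holds. A control is
\emph{admissible} if $\int_0^\infty e^{-\alpha t}|a|^2dt<\infty$, and the value
function $V(x)$ is the infimum of $J_x$ over such controls. Since
$\frac d{dt}|y|\le\mu|y|+|Ba|$ and $\mu<\alpha/2$, admissibility implies
$\int_0^\infty e^{-\alpha t}|y|^2dt<\infty$. For $v\in C^1$ and any control,
completing the square gives
\begin{equation}\label{sq}
\frac d{dt}v(y)-\alpha v(y)+f(y,a)
=H(y,Dv)-\alpha v+\tfrac12\big|N^{1/2}(a+N^{-1}B^*Dv)\big|^2 .
\end{equation}
If $|v|+|Dv|^2\le C|x|^2$ and $a$ is admissible, the discounted integral of the
right side is thus $J_x(a)-v(x)$. The function $\ul(x)=-\frac12\nu_1|x|^2$
satisfies
\begin{equation}\label{sub}
H(x,D\ul)-\alpha\ul\ \ge\ F(x)+\frac{\delta^2}{8\kappa}|x|^2\ \ge\ c_0|x|^2,
\end{equation}
with $c_0>0$ by \eqref{basic}. Using also the control $a=0$, we obtain
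\begin{equation}\label{Vb}
J_x(a)\ge\ul(x)+c_0\int_0^\infty e^{-\alpha t}|y|^2dt,\qquad
\ul(x)\le V(x)\le\frac M{2\delta}|x|^2 .
\end{equation}

\begin{lem}\label{lemV}
Assume $N>0$ and \eqref{basic}. Let $v\in C^1$ solve \eqref{hjb}, with
$\|Dv\|_*<\infty$ and $W:=v-\ul\ge0$. Then $v=V$, and the optimal controls are
exactly those given by the feedback $-N^{-1}B^*Dv$. Along their trajectories,
\begin{equation}\label{W}
\frac d{dt}W(y)\le\alpha W(y)-c_0|y|^2 .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{hjb}, $v(0)=0$. The feedback has global trajectories, by Peano's
theorem and linear growth. Subtracting the identities \eqref{sq} for $v$ and
$\ul$ gives \eqref{W}. Since $W\ge0$, we get
$c_0\int_0^\infty e^{-\alpha t}|y|^2dt\le W(x)$, so the feedback control is
admissible. The conclusion follows by integrating \eqref{sq}.
\end{proof}

The last lemma concerns case (P). For $\ell\ge0$, $\bar\ell>0$ and
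$Z=(\xi,\eta)\in\R^{2n}$, set
\begin{equation}\label{q}
\begin{gathered}
\phi=\eta+\ell\xi,\qquad\psi=\bar\ell\xi-\eta,\qquad
c=\tfrac12(\bar\ell-\ell),\qquad r=\tfrac12(\bar\ell+\ell),\\
q(Z)=-\phi\cdot\psi=|\eta-c\xi|^2-r^2|\xi|^2 .
\end{gathered}
\end{equation}
A Lipschitz map satisfies $\|D\lambda-cI\|\le r$ if and only if
$q(x_1-x_2,\lambda(x_1)-\lambda(x_2))\le0$ for all $x_1,x_2$. It is enough for
this that
\begin{equation}\label{cubic}
q(x_1-x_2,\lambda(x_1)-\lambda(x_2))\le C|x_1-x_2|^3,
\end{equation}
as one sees by letting $x_1\to x_2$ at points of differentiability.

\begin{lem}\label{lemQ}
In case (P), let $|p_i|\le w|y_i|$ for $i=1,2$. Put $Z=(y_1-y_2,p_1-p_2)$,
$\Delta X=X(y_1,p_1)-X(y_2,p_2)$, $\omega=|\xi|/(1+|y_2|)$ and
\[
s_1=\delta\ell-\kappa\ell^2-m-\tfrac12bw,\qquad s_2=\delta\bar\ell-M-\tfrac12bw .
\]
Then $|\Delta X|\le C|Z|$, with $C$ depending only on
$\alpha,\gamma,\kappa,M,m,b,w$, and
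\begin{equation}\label{key}
Dq(Z)\cdot\Delta X\ \ge\ \alpha q(Z)
+\frac{(s_1-bw\omega)|\psi|^2+(s_2-bw\omega)|\phi|^2}{2r}.
\end{equation}
\end{lem}

\begin{proof}
Let $\bar A$ be the mean of $DA$ on the segment $[y_1,y_2]$. By mollification,
$DF(y_1)-DF(y_2)=Q\xi$ for some symmetric $Q$ with $-mI\le Q\le MI$. Thus
\begin{gather*}
\Delta X=(\bar A\xi-R\eta,\ \alpha\eta-\bar A^*\eta-Q\xi-\zeta),\\
\zeta=(DA(y_1)-\bar A)^*p_1-(DA(y_2)-\bar A)^*p_2 .
\end{gather*}
For $z$ on the segment,
\[
\frac{|y_i|}{1+|y_i|+|z|}\le\frac12+\frac12\min\Big(1,\frac{|\xi|}{1+|y_i|}\Big)
\le\min\Big(1,\frac12+\omega\Big).
\]
For $i=1$ we used that $1+|y_1|\ge\frac12(1+|y_2|)$ when $\omega\le\frac12$. The
mean of $|y_i-z|$ is $\frac12|\xi|$, so \eqref{A2} gives
$|\zeta|\le bw\min(1,\frac12+\omega)|\xi|$. In particular $|\Delta X|\le C|Z|$.

We have $D_\xi q=-(\bar\ell\phi+\ell\psi)$, $D_\eta q=\phi-\psi$,
$2r\xi=\phi+\psi$ and $2r\eta=\bar\ell\phi-\ell\psi$. Since $0\le R\le\kappa I$,
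\begin{align*}
Dq\cdot(\bar A\xi,\alpha\eta-\bar A^*\eta)-\alpha q
&=\eta\cdot(\alpha I-2\bar A)\eta+\ell\bar\ell\,\xi\cdot(\alpha I-2\bar A)\xi\\
&\ge\delta(|\eta|^2+\ell\bar\ell|\xi|^2)
=\frac{\delta(\bar\ell|\phi|^2+\ell|\psi|^2)}{2r},\\
Dq\cdot(-R\eta,0)&=\frac{\bar\ell^2\phi\cdot R\phi-\ell^2\psi\cdot R\psi}{2r}
\ge-\frac{\kappa\ell^2|\psi|^2}{2r},\\
Dq\cdot(0,-Q\xi)&=\frac{\psi\cdot Q\psi-\phi\cdot Q\phi}{2r}
\ge-\frac{m|\psi|^2+M|\phi|^2}{2r},\\
Dq\cdot(0,-\zeta)&\ge-bw\big(\tfrac12+\omega\big)\frac{|\phi+\psi|\,|\phi-\psi|}{2r}
\ge-bw\big(\tfrac12+\omega\big)\frac{|\phi|^2+|\psi|^2}{2r}.
\end{align*}
The sum of these four inequalities is \eqref{key}.
\end{proof}

\section{Existence and uniqueness results}

\subsection{Main result}

\begin{thm}\label{main}
Assume \eqref{A1}, \eqref{A2}, and (G) or (P). If $\alpha\ge2\mu+\delta_*$, then
\eqref{eq} has exactly one solution satisfying
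\begin{equation}\label{bounds}
|\lambda(x)|\le\varpi|x|,\qquad
\Big\|D\lambda(x)-\frac{\bar\nu-\nu}2I\Big\|\le\frac{\bar\nu+\nu}2 .
\end{equation}
It is the gradient of a solution $u$ of \eqref{hjb}, with
$-\nu I\le D^2u\le\bar\nu I$. If $N>0$, then $u=V$ and the feedback
$-N^{-1}B^*\lambda$ gives the unique optimal control. In case (G), $\lambda$ is
moreover the only solution such that
\begin{equation}\label{class}
\limsup_{|x|\to\infty}|\lambda(x)|/|x|<\varpi_+ .
\end{equation}
\end{thm}

\subsection{Proof for general costs}\label{secG}

\emph{Step 1: contraction.} Let $\rho\ge0$ be such that
$\delta_\rho:=\alpha-\mu-\gamma_\rho\ge\delta_*$, if there is one. Define
$\varpi_\rho,\nu_\rho$ like $\varpi,\nu$, with $\delta_\rho$ in place of
$\delta$. The set $\mathcal C_\rho$ of Lipschitz maps with
$\|\lambda\|_*\le\varpi_\rho$ and $\|D\lambda\|\le\nu_\rho$ is complete for
$\|\cdot\|_*$. For $w=\varpi_\rho$ and $L=\nu_\rho$, the right sides of
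\eqref{T1} equal $\varpi_\rho$ and $\nu_\rho$. Thus $\T$ maps $\mathcal C_\rho$
into itself. By \eqref{T2}, its Lipschitz constant is at most
\begin{equation}\label{rate}
\Lambda_\rho=\frac{\rho+\gamma_\rho+\kappa\nu_\rho}{\alpha+\rho-\mu-\kappa\varpi_\rho},
\end{equation}
and $\Lambda_\rho<1$ because $\kappa(\varpi_\rho+\nu_\rho)<\delta_\rho$. The
fixed point solves \eqref{eq}.

\emph{Step 2: existence.} For any $\rho$, apply Step 1 with the discount
$\alpha+\gamma_\rho-\mu$, for which $\delta_\rho$ becomes $\delta$. We obtain a
solution $\lambda_\rho$ for that discount, satisfying \eqref{bounds}. Along a
sequence $\rho\to\infty$, $\lambda_\rho$ converges locally uniformly and
$D\lambda_\rho$ converges weakly-$*$. The limit $\lambda$ satisfies \eqref{eq}
and \eqref{bounds}.

\emph{Step 3: uniqueness.} Let $\tilde\lambda$ be a solution satisfying
\eqref{class}. Since $\mu+\kappa\varpi_+>\alpha/2>0$, there is $w<\varpi_+$ with
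$\mu+\kappa w>0$ and $|\tilde\lambda(x)|\le w|x|+C$. The characteristics of
$\tilde\lambda$ are therefore $O(e^{(\mu+\kappa w)t})$. For a.e.\ $t$ they
satisfy $\frac d{dt}|y|\le\mu|y|+\kappa|p|$ and
$\frac d{dt}|p|\ge(\alpha-\mu)|p|-M|y|$. By the equation for $\varpi$,
\[
\frac d{dt}\big(|p|-\varpi|y|\big)\ge(\alpha-\mu-\kappa\varpi)\big(|p|-\varpi|y|\big)
=(\mu+\kappa\varpi_+)\big(|p|-\varpi|y|\big).
\]
A positive initial value would contradict the growth bound. Hence
$\|\tilde\lambda\|_*\le\varpi$. So far this step has used only \eqref{basic}.

Identity \eqref{diff} holds with $\Gamma_1=\lambda_1=\tilde\lambda$ and
$\Gamma_2=\lambda_2=\lambda$. By \eqref{mp},
\[
\|\tilde\lambda-\lambda\|_*\le
\frac{\rho+\gamma_\rho+\kappa\nu}{\alpha+\rho-\mu-\kappa\varpi}\,
\|\tilde\lambda-\lambda\|_* .
\]
The factor is less than $1$ for large $\rho$, so $\tilde\lambda=\lambda$.

\emph{Step 4: identification.} In Lemma \ref{lemI},
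$|\mathcal I(t)|\le Ce^{(2\mu+\kappa\varpi+\kappa\nu)t}=o(e^{\alpha t})$, so
$\mathcal I(0)=0$. Hence $\lambda=Du$ with $u$ solving \eqref{hjb}. Since
$u\ge-\frac12\nu|x|^2\ge\ul$, Lemma \ref{lemV} applies when $N>0$. \qed

\subsection{Proof for nonnegative costs}\label{secP}

The bounds \eqref{T1} no longer provide an invariant set. We obtain the growth
of $\lambda$ from optimality instead.

\emph{Step 1: an implicit step.} Let $\mathcal U$ be the set of functions $v$
with Lipschitz gradient such that
\begin{equation}\label{U}
0\le v\le\tfrac12\varpi|x|^2,\qquad|Dv|^2\le2\varpi v,\qquad
-\nu I\le D^2v\le\bar\nu I .
\end{equation}
These imply $\|Dv\|_*\le\varpi$. For $v\in\mathcal U$, let $v^+$ be the value
function for the discount $\alpha+\rho$ and the state cost $F_v=F+\rho v$. This
problem belongs to case (G), with $\delta+\rho$ and $M_1+\rho\max(\nu,\bar\nu)$
in place of $\delta$ and $M$. For large $\rho$ it satisfies \eqref{basic} and
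\eqref{cond}, and its two constants $\varpi,\nu$ tend to $\max(\nu,\bar\nu)$.
By Section \ref{secG}, for all large $\rho$,
\begin{equation}\label{imp}
(\alpha+\rho)v^+=H(x,Dv^+)+\rho v,\qquad Dv^+(0)=0,\qquad\|D^2v^+\|\le C,
\end{equation}
with $C$ independent of $\rho$ and $v$. The characteristics of $Dv^+$ are
optimal and solve
\begin{equation}\label{char2}
(\dot y,\dot p)=X(y,p)+\big(0,\rho(p-Dv(y))\big).
\end{equation}
They grow and separate at most like $e^{Ct}$, again with $C$ independent of
$\rho$ and $v$. We claim that $v^+\in\mathcal U$ for all large $\rho$, uniformly
in $v$.

Note that $M+\rho\varpi=\varpi(\delta+\rho)$ and
$0\le F_v\le\frac12(M+\rho\varpi)|x|^2$. The control $a=0$ then gives
$0\le v^+\le\frac12\varpi|x|^2$. Next,
\begin{equation}\label{gl}
0\le F\big(x-DF(x)/M\big)\le F(x)-|DF(x)|^2/(2M).
\end{equation}
By the Cauchy--Schwarz inequality,
\[
|DF_v|\le\sqrt{2MF}+\rho\sqrt{2\varpi v}\le\sqrt{2(M+\rho\varpi)F_v}.
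\]
Along \eqref{char2} we have $\frac d{dt}|p|\ge(\alpha+\rho-\mu)|p|-|DF_v(y)|$.
Since $2(\alpha+\rho-\mu)=(\delta+\rho)+(\alpha+\rho)$, it follows that
\begin{align*}
|Dv^+(x)|^2&\le\Big(\int_0^\infty e^{-(\alpha+\rho-\mu)t}|DF_v(y)|\,dt\Big)^2\\
&\le\frac{2(M+\rho\varpi)}{\delta+\rho}\int_0^\infty e^{-(\alpha+\rho)t}F_v(y)\,dt
\le2\varpi v^+(x).
\end{align*}
In particular $\|Dv^+\|_*\le\varpi$.

For the Hessian, use Lemma \ref{lemQ} with
$(\ell,\bar\ell,w)=(\nu,\bar\nu,\varpi)$, so that $s_1\ge0$ and $s_2=0$. Let
$Z=(\xi,\eta)$ be the difference of two characteristics of $Dv^+$, and let
$\eta_0=Dv(y_1)-Dv(y_2)$. We have $q(\xi,\eta_0)\le0$ because $v\in\mathcal U$.
As $q$ is convex in $\eta$, this gives $D_\eta q(Z)\cdot(\eta-\eta_0)\ge q(Z)$.
Hence
\[
\frac d{dt}q(Z)\ge(\alpha+\rho)q(Z)-C|\xi|^3 .
\]
For large $\rho$, integration over $[0,\infty)$ yields $q(Z(0))\le C|\xi(0)|^3$.
This is \eqref{cubic}, so $-\nu I\le D^2v^+\le\bar\nu I$. The claim is proved.

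\emph{Step 2: existence.} Fix such a $\rho$ and set
\begin{equation}\label{uj}
u_0=0,\qquad u_{j+1}=u_j^+ .
\end{equation}
The map $v\mapsto v^+$ preserves order and $u_1\ge0$, so $u_j$ is nondecreasing
in $j$. By \eqref{U}, it converges in $C^1_{\rm loc}$ to some $u\in\mathcal U$,
which solves \eqref{hjb} by \eqref{imp}. Differentiating, we see that
$\lambda=Du$ satisfies \eqref{eq} and \eqref{bounds}. Lemma \ref{lemV} gives
$u=V$ and the statement on the optimal control.

\emph{Step 3: uniqueness.} Let $\tilde\lambda$ be any solution satisfying
\eqref{bounds}, and let $Z$ be the difference of two of its characteristics. Use
Lemma \ref{lemQ} with $(\ell,\bar\ell,w)=(\nu,\bar\nu+1,\varpi)$. Then
$s_1\ge0$, $s_2=\delta$, and $q(Z)\le0$ at all times by \eqref{bounds}.
Integrating \eqref{key} against $e^{-\alpha t}$ gives
\begin{equation}\label{u1}
\int_0^Te^{-\alpha t}|\phi|^2dt\le C|\xi(0)|^2+C_T|\xi(0)|^3,
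\end{equation}
with $C$ independent of $T$. Moreover $\dot\xi=(\bar A+\nu R)\xi-R\phi$ and
$\mu+\kappa\nu\le\alpha/2$, so
\begin{equation}\label{u2}
e^{-\alpha T}|\xi(T)|^2\le2|\xi(0)|^2+2\kappa^2T\int_0^Te^{-\alpha t}|\phi|^2dt .
\end{equation}
Take a closed curve as in Lemma \ref{lemI} and put $z=p+\nu y$, whose
differences are the vectors $\phi$. Apply \eqref{u1} and \eqref{u2} to
difference quotients in $\theta$. By Fatou's lemma, the function
$E(t)=e^{-\alpha t}\int_0^1|\partial_\theta z|^2d\theta$ is integrable on
$[0,\infty)$, and $e^{-\alpha t}|\partial_\theta y|^2\le C(1+t)$. Since the curve
is closed,
$\mathcal I(t)=\int_0^1(z(t,\theta)-z(t,0))\cdot\partial_\theta y\,d\theta$.
Consequently
\[
\mathcal I(0)^2=e^{-2\alpha t}\mathcal I(t)^2\le C(1+t)E(t).
\]
As $1/(1+t)$ is not integrable, $\mathcal I(0)=0$. Thus $\tilde\lambda=Dv$,
where $v$ solves \eqref{hjb} and $v\ge-\frac12\nu|x|^2\ge\ul$. By Lemma
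\ref{lemV}, $v=V$. \qed

\section{Optimality of the thresholds}

\subsection{Statement}

\begin{thm}\label{sharp}
Let $n\ge2$. Fix one of the cases (G), (P) and its constants, and let
$0<\alpha<2\mu+\delta_*$. There are $C^\infty$ data satisfying the assumptions
of that case, with $N=I$ and linear quadratic outside a compact set, whose value
function is finite and is not $C^1$. In case (G), if $\delta>2\sqrt{\kappa M}$,
equation \eqref{eq} for these data has no solution satisfying \eqref{class}.
\end{thm}

The construction uses two directions. Along the first, the adjoint state is
almost as large as \eqref{bounds} allows. We then bend the drift in the second
direction, on a very small scale, so as to create a conjugate point.

\subsection{Construction of the data}

Decreasing $\mu$ or $M$ shrinks the class of data. If $\delta\le0$, we replace
$\mu$ by a number slightly below $\alpha/2$. In case (G), if
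$0<\delta\le2\sqrt{\kappa M}$, we replace $M$ by a number slightly below
$\delta^2/(4\kappa)$. We may thus assume that \eqref{basic} holds and
\eqref{cond} fails.

Take $\mu'\in(-\gamma,\mu)$ and $0<b'<b''<b$, and put $\delta'=\alpha-2\mu'$.
In case (G), let $\varpi'<\varpi'_+$ be the roots of $\kappa s^2-\delta's+M$, so
that $\varpi'<\varpi<\varpi_+'$, and set
\[
B=\sqrt\kappa\,I,\qquad F_0=-\tfrac12M|x|^2,\qquad P=-\varpi',\qquad m'=M .
\]
In case (P), take $0<M'<M$ and $-M'<m'<m$, and set
\[
B=\sqrt\kappa\,e_2e_2^*,\qquad F_0=\tfrac12M'|x|^2,\qquad P=M'/\delta' .
\]
In both cases $v(s)=\frac12Ps^2$ solves the scalar Bellman equation
\begin{equation}\label{1d}
\alpha v=F_0(se_1)+\mu'sv'-\tfrac12R_{11}(v')^2,
\end{equation}
and $\sigma:=\mu'-R_{11}P<\alpha/2$. Since \eqref{cond} fails, we can choose the
primed constants close to the unprimed ones, and then $T>0$, so that
$\mu'\ne0$, $\sigma\ne0$ and
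\begin{equation}\label{K}
\kappa K>\frac{\delta'^2}4+\frac{\pi^2}{T^2},\qquad K:=m'+\tfrac12b'|P| .
\end{equation}

Let $\bar y(t)=Le^{\sigma t}e_1$. For $L$ large, there is a smooth radial
function $\chi$ with values in $[0,1]$, equal to $1$ near $\bar y([0,T])$, and
supported in a compact annulus on which $b'/(2|x|)\le b''/(1+2|x|)$. Define
\begin{gather*}
A(x)=\mu'x+g(x)e_1,\qquad
g(x)=-\operatorname{sgn}(P)\,\frac{b'\chi(x)}{2|x|}\,\eps^2
\Big(1-\cos\frac{x_2}\eps\Big),\\
F(x)=F_0(x)-\eps^2\chi(x)\,\Theta(x_2/\eps).
\end{gather*}
In this section, subscripts on $x$ and $y$ denote coordinates. In case (G),
$\Theta=0$. In case (P), $\Theta$ is smooth, even and periodic, with
$\Theta(0)=0$ and
\[
-\tfrac12(M-M')\le\Theta''\le\Theta''(0)=M'+m' .
\]
It is obtained by integrating twice an even periodic function of mean zero with
a narrow peak at $0$.

We check the assumptions for small $\eps$. In case (P),
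$D^2F=M'I-\chi\Theta''e_2e_2^*+O(\eps)$ lies between $-mI$ and $MI$, and $F\ge0$
because $\chi$ vanishes near $0$. Since $Dg=O(\eps)$, \eqref{A1} holds. Also
$\|D^2g(x)\|\le(b''+O(\eps))/(1+2|x|)$. Given $x$ and $z$, put
$t=|x-z|/(1+|x|+|z|)$. If $bt\ge2\sup|Dg|$, then \eqref{A2} is clear. Otherwise
$t=O(\eps)$. Every point $z'$ of $[x,z]$ satisfies
$1+2|z'|\ge(1-t)(1+|x|+|z|)$, so
\[
|Dg(x)-Dg(z)|\le(b''+O(\eps))\frac t{1-t}\le bt .
\]
Hence \eqref{A2} holds.

The functions $g$ and $F-F_0$ vanish on $\{x_2=0\}$ together with their
gradients. There their Hessians are multiples of $e_2e_2^*$, and
\begin{equation}\label{curv}
\partial_2^2\big(F+Px_1g\big)(\bar y(t))=-K\qquad(0\le t\le T).
\end{equation}

\subsection{Proof of Theorem \ref{sharp}}

The value function is finite by \eqref{Vb}. Let $U(x)=\frac12Px_1^2$. By
\eqref{1d},
\[
H(x,DU)-\alpha U=F(x)-F_0(x_1e_1)+Px_1g(x).
\]
Let $\xi(t)=e^{\alpha t/2}\sin(\pi t/T)$ on $[0,T]$ and $\xi=0$ afterwards.
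Starting from $Le_1$, use the control
\[
a=-B^*DU(y)+s\kappa^{-1/2}(\dot\xi-\mu'\xi)e_2 ,
\]
with $s$ small. Then $y_2=s\xi$, $y_i=0$ for $i\ge3$, and $y_1=\bar y_1+O(s^2)$
on $[0,T]$. After time $T$, the state stays on the first axis and is
proportional to $e^{\sigma t}$, so the control is admissible. By \eqref{sq} and
\eqref{curv},
\begin{align*}
J_{Le_1}(a)-U(Le_1)
&=\frac{s^2}{2\kappa}\int_0^Te^{-\alpha t}
\big[(\dot\xi-\mu'\xi)^2-\kappa K\xi^2\big]dt+o(s^2)\\
&=\frac{s^2T}{4\kappa}\Big(\frac{\pi^2}{T^2}+\frac{\delta'^2}4-\kappa K\Big)+o(s^2).
\end{align*}
By \eqref{K}, it follows that $V(Le_1)<\frac12PL^2$.

Suppose that $V$ is $C^1$. Then it solves \eqref{hjb}, by the dynamic
programming principle. The usual argument applies although controls are
unbounded, because \eqref{Vb} bounds the discounted $L^2$ norms of nearly
optimal states, hence of nearly optimal controls. The problem is invariant under
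$x_i\mapsto-x_i$ for each $i\ge2$, so $DV$ is parallel to $e_1$ on the first
axis. Hence $v(s)=V(se_1)$ solves \eqref{1d}. We have $|v|\le Cs^2$, and
\eqref{1d} with $\mu'\neq0$ then gives $|v'|\le C|s|$. Both $v$ and
$\frac12Ps^2$ are at least $-\frac12\nu_1s^2$. The scalar problem \eqref{1d}
satisfies our assumptions with the unprimed constants, so Lemma \ref{lemV} shows
that both functions equal its value function. This contradicts
$V(Le_1)<\frac12PL^2$.

For the last assertion, suppose in case (G) that $\lambda$ is a solution
satisfying \eqref{class}. Step 3 of Section \ref{secG} gives
$\|\lambda\|_*\le\varpi$. As long as a characteristic stays outside the annulus,
\[
\frac d{dt}(p+\varpi_+'y)=\sigma(p+\varpi_+'y),\qquad
\frac d{dt}(p+\varpi'y)=(\alpha-\sigma)(p+\varpi'y).
\]
Since $\varpi<\varpi_+'$, the quantities $|p+\varpi_+'y|$ and $|y|$ are
comparable, so $|y(t)|$ is comparable to $e^{\sigma t}|y(0)|$. A characteristic
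therefore never meets the annulus if it starts far enough from $0$ when
$\sigma>0$, or near enough to $0$ when $\sigma<0$. As $\alpha-\sigma>\sigma$,
the second equation then forces $p=-\varpi'y$. Hence $\lambda(x)=Px$ near
$\bar y(t_1)$, for some large $t_1>T$.

Consider the characteristics through $\bar y(t_1)+se_2$ at time $t_1$. They
depend smoothly on $s$, and for $s=0$ they reduce to $(\bar y,P\bar y)$, which
solves \eqref{char}. Their derivative at $s=0$ is $(\xi e_2,\eta e_2)$, where
$(\xi,\eta)$ is now a nonzero solution of a linear system on $[0,t_1]$. Because
$\lambda$ is locally Lipschitz, $|\eta|\le C|\xi|$, so $\xi$ never vanishes. By
\eqref{curv}, the system on $[0,T]$ is
\[
\dot\xi=\mu'\xi-\kappa\eta,\qquad\dot\eta=(\alpha-\mu')\eta+K\xi .
\]
Thus $z=e^{-\alpha t/2}\xi$ solves $\ddot z+(\kappa K-\delta'^2/4)z=0$, and has
a zero in $[0,T]$ by \eqref{K}. This is a contradiction. \qed

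\begin{rem}
We have $\delta_*\to\infty$ as $b\to\infty$, while $\sup\|D^2g\|$ can be made
arbitrarily small by moving the annulus away. If \eqref{A2} is replaced by a
Lipschitz bound on $DA$, however small, then no discount guarantees a $C^1$
value function, even for convex costs.
\end{rem}

\section{Convergence results}

\subsection{Algorithm}

We take $\lambda^0=0$ and $\lambda^{k+1}=\T\lambda^k$, that is,
\begin{equation}\label{alg}
(\alpha+\rho)\lambda^{k+1}-D\lambda^{k+1}(A-R\lambda^k)
=DF+DA^*\lambda^k+\rho\lambda^k .
\end{equation}
For $\rho=0$ this is the algorithm of \cite{BLNTYZ,BHYZ}. For every $\rho$, a
step consists of $n$ independent linear equations with the same characteristics.

\begin{thm}\label{conv}
Let $\lambda$ be the solution given by Theorem \ref{main}.
\begin{itemize}
\item[(i)] In case (G), if $\alpha-\mu-\gamma_\rho\ge\delta_*$, then
$\|\lambda^k-\lambda\|_*\le\varpi\Lambda_\rho^k$, with $\Lambda_\rho<1$ given by
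\eqref{rate}. This applies to all large $\rho$ if $\alpha>2\mu+\delta_*$, and to
$\rho=0$ if $\alpha\ge\mu+\gamma+\delta_*$.
\item[(ii)] In case (P), if $\alpha>2\mu+\delta_*$, there are $\rho_0,C,c_1>0$,
depending only on $\alpha,\gamma,\mu,\kappa,M,m,b$, such that
$\|\lambda^k-\lambda\|_*\le Ce^{-c_1k/\rho}$ for all $\rho\ge\rho_0$ and $k\ge0$.
\end{itemize}
\end{thm}

\begin{proof}
In (i), $\delta_\rho\le\delta$ gives $\varpi\le\varpi_\rho$ and
$\nu\le\nu_\rho$. So $\lambda\in\mathcal C_\rho$, and $\T\lambda=\lambda$ by
\eqref{duh}. Step 1 of Section \ref{secG} concludes.

In (ii), the iterates need not be gradients, so their growth cannot be bounded
by optimality. We show that they follow the implicit steps \eqref{uj} until they
reach a neighborhood of $\lambda$ in which an error functional contracts. Put
$h=1/(\alpha+\rho)$, which we take small. All constants below depend only on the
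parameters listed in (ii).

Use \eqref{q} with $\ell=\nu_1$ and $\bar\ell=\bar\nu+1$. Since \eqref{cond} is
strict, $\nu<\nu_1$, and we can fix $w>\varpi$ so that $s_1,s_2>0$ in Lemma
\ref{lemQ}. Moreover
\[
\|D\lambda-cI\|\le r_0:=\max(\bar\nu-c,c+\nu)<r .
\]
Let $\mathcal K$ be the set of Lipschitz maps $\lambda_1$ with
$\|\lambda_1\|_*\le w$ and $\|D\lambda_1-cI\|\le r$. For small $h$, Lemma
\ref{lemT} applies on $\mathcal K$, and $\T\lambda=\lambda$. The function
$W=u-\ul$ lies between $\frac12\nu_1|x|^2$ and $\frac12(\nu_1+\varpi)|x|^2$. Fix
$\tau>0$ with $\tau W\le c_0|x|^2$.

\emph{Step 1: a one-step inequality.} Let $\lambda_1,\lambda_2\in\mathcal K$ and
$x_1,x_2\in\R^n$. Let $y_i$ be the trajectory of $A-R\lambda_i$ from $x_i$, let
$p_i=\lambda_i(y_i)$, and define $Z(s)$ and $\Delta X(s)$ as in Lemma
\ref{lemQ}. Write $\langle\Phi\rangle=h^{-1}\int_0^\infty e^{-s/h}\Phi(s)\,ds$,
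so that $\Phi(0)=\langle\Phi-h\dot\Phi\rangle$. We apply this to $\xi$ and to
$|\xi|^2$. The first component of $\Delta X$ is $\dot\xi$, so with \eqref{T} we
obtain
\begin{gather*}
Z^+:=\big(x_1-x_2,\ \T\lambda_1(x_1)-\T\lambda_2(x_2)\big)
=\langle Z-h\Delta X\rangle,\\
|x_1-x_2|^2=\langle|\xi-h\dot\xi|^2\rangle-h^2\langle|\dot\xi|^2\rangle .
\end{gather*}
Apply Jensen's inequality to the term $|\eta-c\xi|^2$ of $q$, and then Lemma
\ref{lemQ}. For some $c_2>0$,
\begin{align*}
q(Z^+)&\le\langle q(Z-h\Delta X)\rangle+r^2h^2\langle|\dot\xi|^2\rangle\\
&\le\big\langle(1-\alpha h)q(Z)-h(c_2-Ch-C\omega)|Z|^2\big\rangle .
\end{align*}
Let $d_0=|x_1-x_2|+\|\lambda_1-\lambda_2\|_*|x_2|$. Gronwall's lemma gives
$|Z(s)|\le Ce^{Cs}d_0$ and $1+|y_2(s)|\ge e^{-Cs}(1+|x_2|)$. Hence, for small $h$,
\begin{equation}\label{one}
q(Z^+)\le(1-\alpha h)\langle q(Z)\rangle+\frac{Chd_0^3}{1+|x_2|}.
\end{equation}
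When $\lambda_1=\lambda_2$, we have $q(Z)\le0$, and \eqref{one} gives
\eqref{cubic}. Therefore
\begin{equation}\label{inv}
\|D\T\lambda_1-cI\|\le r\qquad\text{for all }\lambda_1\in\mathcal K .
\end{equation}

\emph{Step 2: contraction near $\lambda$.} Define
\[
\mathcal E(\lambda_1)=\sup_{x_1\in\R^n,\ x_2\ne0}
\frac{q\big(x_1-x_2,\lambda_1(x_1)-\lambda(x_2)\big)}{W(x_2)},\qquad
\eps=\|\lambda_1-\lambda\|_* .
\]
For the vector $(\xi,\eta)$ in the numerator,
$|\eta-c\xi|\le(r_0+\eps)|\xi|+\eps|x_2|$. If $\eps\le\frac12(r-r_0)$, the
numerator can therefore be positive only when $|x_1-x_2|\le C\eps|x_2|$. This
gives the upper bound in
\begin{equation}\label{equiv}
\eps^2/C\le\mathcal E(\lambda_1)\le C\eps^2 ,
\end{equation}
and the choice $x_1=x_2$ gives the lower bound.

Let $\lambda_1\in\mathcal K$ with
$\eps\le\eps_0\le\frac14\min(r-r_0,w-\varpi)$. By \eqref{T2},
$\|\T\lambda_1-\lambda\|_*\le2\eps$. With \eqref{inv}, this shows that
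$\T\lambda_1\in\mathcal K$. To estimate $\mathcal E(\T\lambda_1)$, use
\eqref{one} with $\lambda_2=\lambda$. Only pairs with $d_0\le C\eps|x_2|$
matter, and for them the last term of \eqref{one} is at most $Ch\eps^3W(x_2)$.
By \eqref{W}, $W(y_2(s))\le e^{(\alpha-\tau)s}W(x_2)$, so
\[
\langle q(Z)\rangle\le\mathcal E(\lambda_1)\langle W(y_2)\rangle
\le\frac{\mathcal E(\lambda_1)W(x_2)}{1-\alpha h+\tau h}.
\]
For $\eps_0$ small, independently of $h$, we conclude that
\[
\mathcal E(\T\lambda_1)\le\big(1-\tfrac12\tau h+Ch\eps\big)\mathcal E(\lambda_1)
\le\big(1-\tfrac14\tau h\big)\mathcal E(\lambda_1).
\]
By \eqref{equiv} and induction, there is $\eps_1>0$, independent of $h$, with
the following property. If $\lambda^J\in\mathcal K$ and
$\|\lambda^J-\lambda\|_*\le\eps_1$, then all later iterates lie in $\mathcal K$
within distance $\eps_0$ of $\lambda$, and
\begin{equation}\label{local}
\|\lambda^{J+k}-\lambda\|_*^2\le C\big(1-\tfrac14\tau h\big)^k .
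\end{equation}

\emph{Step 3: rate of the implicit steps.} Let $u_j$ be given by \eqref{uj},
with the same $\rho$, and let $t_j=(\rho/(\rho+\tau))^j$. We claim that
\[
0\le u-u_j\le t_jW .
\]
Only the upper bound needs proof, and it is clear for $j=0$. Assume it for $j$,
and set $v=u-t_{j+1}W=(1-t_{j+1})u+t_{j+1}\ul$. Since $H$ is concave in $p$,
\eqref{sub} gives $H(x,Dv)-\alpha v\ge t_{j+1}\tau W$. Hence
\[
H(x,Dv)+\rho u_j-(\alpha+\rho)v\ge\big((\rho+\tau)t_{j+1}-\rho t_j\big)W=0 .
\]
Identity \eqref{sq}, for the problem defining $u_{j+1}$, gives $v\le u_{j+1}$.
This proves the claim. The argument of \eqref{gl}, applied to $u-u_j$, now yields
$|Du-Du_j|^2\le2(\nu+\bar\nu)t_jW$. Since $t_j\le(1+\tau h)^{-j}$, there is $T$,
independent of $h$, such that
\begin{equation}\label{enter}
\|Du_J-\lambda\|_*\le\tfrac12\eps_1\qquad\text{for }J=\lceil T/h\rceil .
\end{equation}

\emph{Step 4: comparison of the two schemes.} Put $g_j=Du_j$ and
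$\Delta_j=\lambda^j-g_j$. Differentiating \eqref{imp} gives
\[
(\alpha+\rho)g_{j+1}-Dg_{j+1}(A-Rg_{j+1})=DF+DA^*g_{j+1}+\rho g_j .
\]
By \eqref{U}, this implies $\|g_{j+1}-g_j\|_*\le Ch$. Subtracting the same
equation from \eqref{alg}, we find
\[
(\alpha+\rho)\Delta_{j+1}-D\Delta_{j+1}(A-R\lambda^j)
=\rho\Delta_j+(DA^*-Dg_{j+1}R)(\Delta_j+g_j-g_{j+1}).
\]
If $\lambda^j\in\mathcal K$, then \eqref{mp} gives
$\|\Delta_{j+1}\|_*\le(1+Ch)\|\Delta_j\|_*+Ch^2$. We have $\Delta_0=0$ and
$\lambda^0\in\mathcal K$. Thus $\|\Delta_j\|_*\le C_Th$ for $j\le J$, as long as
the preceding iterates lie in $\mathcal K$. Take $h$ so small that
$C_Th\le\min(w-\varpi,\frac12\eps_1)$. By \eqref{inv} and induction,
$\lambda^j\in\mathcal K$ for all $j\le J$. By \eqref{enter},
$\|\lambda^J-\lambda\|_*\le\eps_1$. So \eqref{local} applies, and (ii) follows
because $Jh\le T+1$.
\end{proof}

At the threshold $\alpha=2\mu+\delta_*$ itself, Theorem \ref{conv} gives
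convergence only in case (G) with $\mu=\gamma$, which is the setting of
\cite{BLNTYZ}.

\subsection{Linear quadratic case}

Let $A(x)=Ax$ and $F(x)=\frac12x^*Qx$. Then $\lambda^k(x)=P^kx$, with
\[
P^{k+1}\big((\alpha+\rho)I-A+RP^k\big)=Q+(A^*+\rho I)P^k,\qquad P^0=0 .
\]
Every $b>0$ is allowed in \eqref{A2}. If $Q\ge0$ and $N>0$, Theorem \ref{conv}
shows that, for every $\alpha>\max(2\mu,0)$ and all large $\rho$, $P^k$
converges geometrically to the nonnegative solution of the Riccati equation
$\alpha P=Q+A^*P+PA-PRP$. The condition in \cite{BLNTYZ} is
$\alpha>2\|A\|+2\sqrt{\kappa\|Q\|}$.

The relaxation cannot be omitted. Take $B=0$,
$A=\operatorname{diag}(0,-2\alpha)$, and let all entries of $Q$ equal $1$, so
that $\mu=0$. For $\rho=0$ we get $P_{21}^{k+1}=1/\alpha-2P_{21}^k$, which
diverges. The uniqueness class \eqref{class} is also optimal: for $A=\mu I$,
$R=\kappa I$ and $Q=-MI$, both $-\varpi x$ and $-\varpi_+x$ solve \eqref{eq}.

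\subsection{A numerical comparison}

Consider nonlinear drifts with $\gamma=\mu=1$ and $b=0.04$, and convex costs
with $M=100$, $N>0$ and $\kappa=1$. Condition \eqref{old} requires $\alpha>22$.
By \eqref{convex}, the value function has a Lipschitz gradient for all
$\alpha\ge4$, and the algorithm \eqref{alg} with large $\rho$ converges for all
$\alpha>4$. For every $\alpha<4$, some smooth problem in this class has a value
function which is not $C^1$.

\end{document}
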